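# The Maximum Allowable Transfer Time for State Estimation of Linear Plants, up to a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a detectable linear time-invariant plant whose output is sampled aperiodically, and ask how long the sampling gaps may be before no observer exists. Let $h^\star$ be the smallest constant period that destroys detectability, and let $\omega$ be the largest frequency of the non-decaying modes. We prove that the answer lies between $h^\star/(\gamma\log^\kappa(3+\omega h^\star))$ and $h^\star$, even if the gaps are bounded only on average. The constants $\gamma$ and $\kappa$ depend only on the order of the plant and are not computed. For multi-output plants, this guarantee can exceed the Nyquist interval $\pi/\omega$ by an arbitrarily large factor. The logarithm can be dropped if no four non-decaying eigenvalues alias at a common period, and for all plants if the Zilber–Pink conjecture for tori holds. Some dependence on the order is unavoidable. A hybrid observer with a time-varying gain converges exponentially on each of the sampling classes considered on which any estimator converges. Constant gains suffice when no eigenvalue has positive real part.

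**Index Terms.** Sampled-data systems, observer design, hybrid systems, fundamental limitations.

## I. Introduction

### A. Motivation

Observers fed through a network are usually compared by the largest gap between measurements that they tolerate, called the maximum allowable transfer time (MATI). A Lyapunov condition certifies such a gap for one architecture. When the condition fails, it does not tell whether the cause is the certificate, the architecture, or a lack of information in the samples.

For periodic sampling, the last possibility is decided by a rank test. An aperiodic schedule has far more freedom to hide the state, since it can follow the zeros of an output trajectory wherever they fall. This paper shows that, for plants of a given order, this freedom costs at most a polylogarithmic factor.

### B. Problem Formulation

Consider the plant
$$\dot z=Az,\qquad y=Cz,\qquad z\in\mathbb R^n,\quad y\in\mathbb R^p,\tag{1}$$
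with $(A,C)$ known and detectable, and $A$ not Hurwitz. Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ and $C=[C_u\ \ C_s]$, where $A_s$ is Hurwitz and the eigenvalues of $A_u$ have nonnegative real parts. Let $\omega$ be the largest imaginary part of an eigenvalue of $A_u$.

The output is received at instants $0\le t_1<t_2<\cdots$, each of which becomes known when it occurs. Set $t_0=0$. For $0<T_1\le T_2$ and $B\ge0$, the class $\mathcal T(T_1,T_2,B)$ consists of the schedules with
$$t_{k+1}-t_k\ge T_1\quad(k\ge1),\qquad t_l-t_k\le(l-k)T_2+B\quad(0\le k<l).\tag{2}$$
The case $B=0$ is the model of Ferrante and Seuret [1]. For $B>0$, (2) is a reverse average dwell-time condition [2]. An average dwell-time extension is among the directions proposed in [1].

A class is *admissible* if some causal estimator, of any form, achieves $z(t)-\hat z(t)\to0$ for every initial state and every schedule in the class. We want to determine
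$$T^\star=\sup\{T_2:\ \mathcal T(T_1,T_2,0)\text{ is admissible for all }T_1\},$$
$$T^\star_{\rm av}=\sup\{T_2:\ \mathcal T(T_1,T_2,B)\text{ is admissible for all }T_1,B\}.$$
Their periodic counterpart is
$$h^\star=\inf\{h>0:\ (e^{Ah},C)\text{ is not detectable}\}\in(0,\infty].\tag{3}$$

Distinct eigenvalues $\lambda_j$ *alias at* $h>0$ if the numbers $e^{\lambda_jh}$ coincide. By the Hautus test, detectability is lost at $h$ exactly when some eigenvalues of $A_u$ alias at $h$ and have eigenvectors $w_j$ with $Cw_j$ linearly dependent. Such periods form a closed discrete set, so the infimum in (3) is attained when finite.

### C. Related work

Observers for (1) correct the estimate at the sampling instants [3], [4], or between them [5], [6]. The two mechanisms are combined in [1]:
$$\begin{aligned}&\dot{\hat z}=A\hat z+L\theta,&&\dot\theta=H\theta,&&t\ne t_k,\\&\hat z^+=\hat z+F(y-C\hat z),&&\theta^+=(I-CF)(y-C\hat z),&&t=t_k.\end{aligned}\tag{4}$$
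The conditions given there for the gains are sufficient ones.

Pathological periods go back to Kalman, Ho and Narendra [7], and they give an evident ceiling on the MATI; see, e.g., [8]. In the other direction, Wang, Li, Yin, Guo and Xu [9] show that any sufficiently long record of samples with density above the Nyquist rate determines the state. In our notation, these results lead to
$$\pi/\omega\le T^\star_{\rm av}\le T^\star\le h^\star.\tag{5}$$
These are the best bounds for general plants that we know of. They coincide for one output. With two outputs, their ratio is already unbounded among plants of a fixed order. Nonuniform sampling is also studied in [10], where it is a means of breaking aliasing and is not adversarial.

With several outputs, the question concerns common zeros of exponential sums. Shapiro's conjecture asserts that coprime sums have finitely many, and it follows from Schanuel's conjecture [11]. The recent preprint [12] bounds the number of common zeros of coprime exponential polynomials using sub-Pfaffian sets and the Ax–Schanuel theorem. Our Lemma 3 uses the same tools, in the manner of Pila and Zannier [13]. Coprimality cannot be assumed here, since for commensurate frequencies every common zero comes from a common factor. We also need constants that are independent of the frequencies and coefficients. The lifting in Lemma 1 is borrowed from work on sparse polynomials [14], where the bounds depend on the coefficients.

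### D. Outline of the Proposed Solution

We first show that estimation fails only if a vector trigonometric polynomial vanishes along an entire schedule. We then write that polynomial as a polynomial of bounded degree on a torus, evaluated along a line. Zeros due to a common factor of its entries are tied to pathological periods by the edges of a Newton polytope. The remaining zeros correspond to integer points of a set of bounded complexity, and these can be counted.

To realize the bounds, we use an observer with two injections, as in (4), and a gain computed online:
$$\begin{aligned}&\dot{\hat z}=A\hat z+(A+\lambda I)\theta,&&\dot\theta=-\lambda\theta,&&\dot S=-A_u^{\mathsf T}S-SA_u-2\lambda S,&&t\ne t_k,\\&\hat z^+=\hat z+\beta Kr,&&\theta^+=\theta+(1-\beta)Kr,&&S^+=S+C_u^{\mathsf T}C_u,&&t=t_k.\end{aligned}\tag{6}$$
Here $\theta\in\mathbb R^n$, $S(0)=I$, $\lambda>0$, $\beta\in[0,1]$, and
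$$r=y-C(\hat z+\theta),\qquad K=\begin{bmatrix}(S^+)^{-1}C_u^{\mathsf T}\\0\end{bmatrix}.$$
For $\beta=0$, the estimate $\hat z$ has no jumps.

### E. Contribution and organization

The main result, Theorem 2 in Section II, gives
$$\frac{h^\star}{\gamma\log^\kappa(3+\omega h^\star)}\le T^\star_{\rm av}\le T^\star\le h^\star\tag{7}$$
for every plant (1), with $\gamma$ and $\kappa$ depending only on $n$. The left side is read as $\infty$ if $h^\star=\infty$. Thus the ratio $\omega h^\star/\pi$ left open by (5) is reduced to a power of its logarithm.

Section III proves that (6) converges on every admissible class. It also proves that (4) can be tuned to do so if $A$ has no eigenvalue with positive real part. Section IV illustrates the improvement over (5), and shows that $h^\star/T^\star$ can grow linearly with $n$.

### F. Notation

We write $\mathrm i=\sqrt{-1}$ and $\mathbb G^d=(\mathbb C\setminus\{0\})^d$. For $x\in\mathbb G^d$ and $a\in\mathbb Z^d$, we set $x^a=\prod_jx_j^{a_j}$. Exponentials and quotients of vectors are taken entrywise. A *subtorus* is a connected algebraic subgroup of $\mathbb G^d$, and a *coset* is a translate of a subtorus. Varieties have their complex dimension, and $\operatorname{trdeg}$ is the transcendence degree over $\mathbb C$ unless indicated otherwise. The *density* of $Z\subset\mathbb R$ is $\limsup_{R\to\infty}\#(Z\cap[0,R])/R$.

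### G. Preliminaries on Exponential Sums and Tori

We use four published results.

**Fact 1** ([15, Part III, Problem 206.2]). A nonzero scalar sum of at most $M$ terms $b_je^{\mathrm i\nu_jt}$, with real $\nu_j$ in an interval of length $W$, has at most $2M+WT/(2\pi)$ zeros in any interval of length $T$.

**Fact 2** (Ax [16]). Let $u_1,\dots,u_d$ be analytic functions on an open interval, whose $\mathbb Q$-span modulo constants has dimension $r\ge1$. Then $\operatorname{trdeg}\mathbb C(u,e^{\mathrm iu})\ge r+1$.

**Fact 3** (uniform weak Zilber–Pink theorem; [17], [18, Theorem 4.6]). For all $d$ and $D$ there is a finite set $\mathcal L(d,D)\subset\mathbb Z^d\setminus\{0\}$ with the following property. Let $\mathcal V\subset\mathbb G^d$ be defined by polynomials of degree at most $D$ in each variable, and let $\mathcal K$ be a coset. If $\mathcal W\subset\mathcal V\cap\mathcal K$ is an irreducible variety with
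$$\dim\mathcal W>\dim\mathcal V+\dim\mathcal K-d,$$
then $x^\ell$ is constant on $\mathcal W$ for some $\ell\in\mathcal L(d,D)$.

Restricted sub-Pfaffian sets form an o-minimal structure of globally subanalytic sets. In particular, their functions of one variable are analytic outside a finite set. Each set has a format and a degree, and we call the larger of the two its *complexity*. Suppose that a set is defined by a first-order formula from real polynomials and the graphs of $\sin$ and $\cos$ on $[-\pi,\pi]$. Then its complexity is bounded in terms of the length of the formula and the degrees, independently of the coefficients [19, Sections 2–3].

A *block* is a connected $C^1$ manifold contained in a semialgebraic $C^1$ manifold of the same dimension. It is locally semialgebraic, so any two of its points are joined inside it by a continuous semialgebraic path.

**Fact 4** (Binyamini, Novikov and Zak [19, Theorem 2 and Section 3]). For each $q$ there is $q'$ such that every set $X$ of complexity at most $q$ has these properties:

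- $X$ is a union of at most $q'$ cylindrical cells of complexity at most $q'$.
- For $R\ge3$, the integer points of $X$ of norm at most $R$ are covered by at most $q'\log^{q'}R$ blocks contained in $X$.

The next conjecture [17] is used only in statements that name it.

**Conjecture ZP** (Zilber–Pink for tori). Let $\mathcal Y$ be an irreducible subvariety of a torus $G$, defined over $\overline{\mathbb Q}$ and contained in no proper algebraic subgroup. Then the points of $\mathcal Y$ that lie in algebraic subgroups of dimension less than $\dim G-\dim\mathcal Y$ are contained in a proper closed subset of $\mathcal Y$ defined over $\overline{\mathbb Q}$.

## II. Blind Schedules and Analysis of the MATI

### A. Reduction to trigonometric polynomials

For $\sigma\ge0$, let $E_\sigma\subset\mathbb C^n$ be the span of the eigenvectors of $A$ whose eigenvalues have real part $\sigma$. A schedule is *blind* if, for some $\sigma\ge0$ and some nonzero $w\in E_\sigma$, we have $Ce^{At_k}w=0$ for all $k\ge1$.

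**Proposition 1.** For a class $\mathcal T=\mathcal T(T_1,T_2,B)$, the following are equivalent.

(a) $\mathcal T$ is admissible.

(b) $\mathcal T$ contains no blind schedule.

(c) There are $N$ and $\alpha>0$ such that, for all schedules in $\mathcal T$, all $k\ge0$ and all $v$,
$$\sum_{l=1}^N\big|C_ue^{A_u(t_{k+l}-t_{k+1})}v\big|^2\ge\alpha|v|^2.\tag{8}$$

*Proof.* (a)⇒(b). On a blind schedule, the real or imaginary part of $w$ starts a trajectory that does not tend to zero and has the same samples as the zero trajectory. No estimator converges to both.

(b)⇒(c). The class $\mathcal T$ is compact for pointwise convergence. It contains the shifts $(t_{k+l}-t_{k+1})_{l\ge1}$ of its elements. Suppose that (c) fails. Then, for each $N$, the pairs consisting of a schedule and a unit vector $v$ of the $A_u$-subspace whose first $N$ samples vanish form a nonempty compact set. These sets are nested, so some pair satisfies $Ce^{At_k}v=0$ for all $k\ge1$.

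The leading terms of the Jordan expansion give $\sigma\ge0$, an integer $r\ge0$ and $w\in E_\sigma\setminus\{0\}$ such that
$$t^{-r}e^{-\sigma t}e^{At}v-e^{(A-\sigma I)t}w\to0\qquad(t\to\infty).$$
Hence $Ce^{(A-\sigma I)t_k}w\to0$. The curve $e^{(A-\sigma I)t}w$ stays in a compact subset of $E_\sigma\setminus\{0\}$. Along a subsequence of indices $k$, the vectors $e^{(A-\sigma I)t_{k+1}}w$ therefore converge to some $w'\ne0$, and the shifted schedules converge to some $(s_l)\in\mathcal T$. Then $Ce^{As_l}w'=0$ for all $l\ge1$, so $(s_l)$ is blind.

(c)⇒(a). This follows from Theorem 3 below, whose proof uses only (8). ∎

### B. Zeros of vector trigonometric polynomials

Proposition 1 leads us to study
$$f(t)=\sum_{j=1}^mc_je^{\mathrm i\omega_jt},\qquad c_j\in\mathbb C^p,\qquad\omega_j\in[-\omega,\omega]\text{ distinct}.\tag{9}$$
Frequencies alias at $h$ if the numbers $e^{\mathrm i\omega_jh}$ coincide. Fix $T>0$.

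**Assumption 1.** Whenever frequencies $\omega_j$, $j\in J$, alias at some $h\in(0,T]$, the vectors $c_j$, $j\in J$, are linearly independent.

In particular, every $c_j$ is nonzero. The assumption is inherited by subsums and by time translates of $f$. By passing to the span of the $c_j$, we may take $p\le m$. In this subsection, all implied constants depend only on $m$. In the lemmas, $m\ge2$ and Assumption 1 holds.

A basis of the group generated by the frequencies would turn $f$ into a polynomial of uncontrolled degree. We therefore use only the integer relations that appear in Fact 3.

**Lemma 1.** There are an integer $1\le d<m$, vectors $a_1=0,a_2,\dots,a_m$ generating $\mathbb Z^d$, and $\nu\in\mathbb R^d$ such that $D:=2\max_j|a_j|_\infty=O(1)$, $|\nu|=O(\omega)$, and
$$\omega_j-\omega_1=a_j\cdot\nu\ \text{ for all }j,\qquad\ell\cdot\nu\ne0\ \text{ for all }\ell\in\mathcal L(d,D).\tag{10}$$

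*Proof.* Start with $d=m-1$, the standard basis as $a_2,\dots,a_m$, and $\nu=(\omega_j-\omega_1)_{j\ge2}$.

Suppose that $\ell\cdot\nu=0$ for some $\ell\in\mathcal L(d,D)$. Pass to the quotient $\mathbb Z^d/(\mathbb Z^d\cap\mathbb Q\ell)$, identified with $\mathbb Z^{d-1}$ in a way that depends only on $\ell$. Replace the $a_j$ by their images and $\nu$ by the induced linear form, update $D$, and repeat.

The process stops with $d\ge1$, because $\omega_2\ne\omega_1$. It takes fewer than $m$ steps, each with finitely many choices. Hence $(a_j)$ belongs to a finite list that depends only on $m$. This bounds $D$. It also bounds $\nu$, since each basis vector is a bounded integer combination of the $a_j$. ∎

Define the vector polynomial
$$P(x)=(x_1\cdots x_d)^{D/2}\sum_jc_jx^{a_j}=g(x)Q(x),$$
where the scalar polynomial $g$ is a greatest common divisor of the entries of $P$. All partial degrees are at most $D$, and $f(t)=0$ if and only if $P(e^{\mathrm i\nu t})=0$. The entries of $Q$ are coprime, so
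$$\mathcal V=\{x\in\mathbb G^d:Q(x)=0\}$$
is empty or has dimension at most $d-2$. Let $\mathcal V^\circ$ be the set of points of $\mathcal V$ at which no nonempty proper subsum of $\sum_jc_jx^{a_j}$ vanishes. It has the following property.

**(P)** No coset of positive dimension contained in $\mathcal V$ meets $\mathcal V^\circ$.

Indeed, suppose that $P$ vanishes on $xG$ with $\dim G\ge1$. Group the indices $j$ according to the restriction to $G$ of the character defined by $a_j$. Distinct characters are linearly independent, so each group sums to zero at $x$. There are at least two groups, because $a_1=0$ and the $a_j$ generate $\mathbb Z^d$.

We first treat the common factor.

**Lemma 2.** The function $g(e^{\mathrm i\nu t})$ has $O(1)$ zeros in any interval of length $T$.

*Proof.* The function is not identically zero, since $f$ is not. If $g$ is a monomial, there are no zeros. Otherwise, consider an edge of the Newton polytope of $g$, with primitive direction $b\in\mathbb Z^d$.

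The vectors $\eta$ for which $a\mapsto\eta\cdot a$ is maximized exactly on this edge form a nonempty open subset of $b^\perp$. Choose one such that $\eta\cdot(a_j-a_l)\ne0$ whenever $a_j-a_l\notin\mathbb Zb$. Let $\operatorname{in}_\eta$ denote the sum of the terms of a polynomial whose exponents maximize $\eta\cdot a$. Then
$$\operatorname{in}_\eta P=(\operatorname{in}_\eta g)(\operatorname{in}_\eta Q).$$
The polynomial $\operatorname{in}_\eta g$ is not a monomial, so it has a zero $x\in\mathbb G^d$. If $J$ indexes the terms of $\operatorname{in}_\eta P$, it follows that $\sum_{j\in J}c_jx^{a_j}=0$. Thus the $c_j$, $j\in J$, are dependent, and $\#J\ge2$.

The exponents $a_j$, $j\in J$, differ by integer multiples of $b$. As the frequencies are distinct, $b\cdot\nu\ne0$, and those indexed by $J$ alias at $h=2\pi/|b\cdot\nu|$. Assumption 1 forces $h>T$, that is, $|b\cdot\nu|<2\pi/T$.

Each edge is at most $D$ times its primitive direction, and any two vertices are joined by a path of at most $(D+1)^d$ edges. The frequencies of $g(e^{\mathrm i\nu t})$ therefore lie in an interval of length $2\pi D(D+1)^d/T$. There are at most $(D+1)^d$ of them, and Fact 1 applies. ∎

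The next lemma treats the zeros that are explained neither by $g$ nor by a subsum.

**Lemma 3.** For every $R>0$, the set $\mathcal V^\circ\cap\{e^{\mathrm i\nu t}:0\le t\le R\}$ has $O(\log^{O(1)}(3+\omega R))$ elements.

*Proof.* For $(\xi,t)\in\mathbb R^d\times[0,R]$, put $u=\nu t-2\pi\xi$. Let
$$Z=\{(\xi,t):\ u\in[-\pi,\pi]^d,\ e^{\mathrm iu}\in\mathcal V^\circ\}.$$
This set has complexity $O(1)$, because $R$, $\nu$, the $c_j$ and the coefficients of $Q$ enter only as polynomial coefficients. Every point to be counted equals $e^{\mathrm iu}$ for some $(\xi,t)\in Z$ with $\xi\in\mathbb Z^d$ and $|\xi|=O(1+\omega R)$.

The fiber of $Z$ over any $\xi$ is finite, since it consists of zeros of the nonzero analytic function
$$t\mapsto\sum_jc_je^{-2\pi\mathrm i\,a_j\cdot\xi}e^{\mathrm i(\omega_j-\omega_1)t}.$$
By Fact 4, $Z$ is therefore a union of $O(1)$ graphs of continuous functions $\tau:X\to[0,R]$ of complexity $O(1)$. The relevant integer points of each $X$ are covered by $O(\log^{O(1)}(3+\omega R))$ blocks contained in $X$. It suffices to show that $u=\nu\tau(\xi)-2\pi\xi$ is constant on each block.

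Take a continuous semialgebraic path $\xi(s)$ in a block. Both $\xi(s)$ and $\tau(\xi(s))$ are analytic outside a finite set. By continuity, it suffices to show that $u$ is constant on each open interval of analyticity.

Suppose that it is not. On that interval, let
$$\Lambda=\{\ell\in\mathbb Z^d:\ \ell\cdot u\text{ is constant}\},\qquad r=d-\operatorname{rank}\Lambda\ge1.$$
The curve $e^{\mathrm iu(s)}$ lies in a coset $\mathcal K$ of dimension $r$. Its Zariski closure $\mathcal W$ is irreducible and is contained in $\mathcal V\cap\mathcal K$. By Fact 2,
$$\dim\mathcal W=\operatorname{trdeg}\mathbb C(e^{\mathrm iu})\ge r+1-\operatorname{trdeg}\mathbb C(\xi,\tau).\tag{11}$$
The path is semialgebraic, so $\operatorname{trdeg}\mathbb C(\xi)\le1$. Hence
$$\dim\mathcal W\ge r-1>\dim\mathcal V+r-d.$$
By Fact 3, there is $\ell\in\mathcal L(d,D)$ for which
$$\ell\cdot u=(\ell\cdot\nu)\tau-2\pi\,\ell\cdot\xi$$
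is constant. By (10), $\ell\cdot\nu\ne0$, and so $\tau\in\mathbb C(\xi)$. Applying (11) again gives $\dim\mathcal W\ge r$. Thus $\mathcal K=\mathcal W\subset\mathcal V$. Since the curve lies in $\mathcal V^\circ$, this contradicts (P). ∎

The last lemma is not needed for (7).

**Lemma 4.** Assume Conjecture ZP. If $\nu$ is proportional to an integer vector, then $\mathcal V^\circ\cap\{e^{\mathrm i\nu t}:t\in\mathbb R\}$ has $O(1)$ elements.

*Proof.* The curve lies in a one-dimensional subtorus $\Gamma$. By (10), no $x^\ell$ with $\ell\in\mathcal L(d,D)$ is trivial on $\Gamma$.

Suppose that $\#(\mathcal V^\circ\cap\Gamma)\to\infty$ along a sequence of data with the same $d$ and $a_j$. Take an ultraproduct along a nonprincipal ultrafilter. The ultrapower of $\mathbb C$ is isomorphic to $\mathbb C$, so Fact 3 and (P) hold for the limit variety, again denoted by $\mathcal V$. The ultraproduct $\Sigma\subset\mathcal V^\circ$ of the sets $\mathcal V^\circ\cap\Gamma$ is infinite.

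Let $\mathcal W$ be a positive-dimensional component of the Zariski closure of $\Sigma$, defined over a finitely generated field $\mathbb F$. By countable saturation, there are $x_0,x_1,\ldots\in\Sigma\cap\mathcal W$, each generic in $\mathcal W$ over $\mathbb F$ and the preceding points. Let $x_0G$ be the smallest coset containing $\mathcal W$, and put $r=\dim G$. Let $\epsilon\in\{0,1\}$ be the value of $\dim(\Gamma\cap G)$ along the ultrafilter.

Let $\mathcal Y\subset G^N$ be the smallest variety over $\overline{\mathbb Q}$ containing $(x_1/x_0,\dots,x_N/x_0)$. By genericity and the minimality of $G$, no nontrivial character of $G^N$ equals one at this point. So $\mathcal Y$ lies in no proper algebraic subgroup of $G^N$.

Along the ultrafilter, the representatives of this point lie in the subgroups $(\Gamma\cap G)^N$, of dimension $\epsilon N$. They also avoid any given proper closed subset of $\mathcal Y$ defined over $\overline{\mathbb Q}$. Conjecture ZP thus gives
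$$(r-\epsilon)N\le\dim\mathcal Y\le\operatorname{trdeg}_{\mathbb Q}\mathbb F+(N+1)\dim\mathcal W.$$
Letting $N\to\infty$, we obtain $\dim\mathcal W\ge r-\epsilon\ge r-1$.

By Fact 3, some $x^\ell$ with $\ell\in\mathcal L(d,D)$ is constant on $\mathcal W$, hence trivial on $G$. It is nontrivial on $\Gamma$, so $\epsilon=0$. Therefore $\mathcal W=x_0G$, which contradicts (P). ∎

**Theorem 1.** There are $\gamma$ and $\kappa$, depending only on $m$, such that the following hold for every $f$ in (9) that satisfies Assumption 1.

(i) $f$ has at most $\gamma\log^\kappa(3+\omega T)$ zeros in any interval of length $T$.

(ii) If no four of its frequencies alias at a common period, or if Conjecture ZP holds, then the zeros of $f$ have density at most $\gamma/T$.

*Proof.* We use induction on $m$. For $m=1$ there are no zeros. For $m\ge2$, each zero $t$ is of at least one of three kinds:

1. a zero of a nonempty proper subsum of (9);
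2. a zero of $g(e^{\mathrm i\nu t})$;
3. a time at which $e^{\mathrm i\nu t}\in\mathcal V^\circ$.

For both claims, the first kind is covered by the induction hypothesis, applied to fewer than $2^m$ subsums. The second kind is covered by Lemma 2.

For the third kind, suppose that two distinct zeros $t,t'$ satisfy $e^{\mathrm i\nu t}=e^{\mathrm i\nu t'}$. Then all frequencies alias at $|t-t'|$, and the $c_j$ are dependent because $f(t)=0$. Hence $|t-t'|>T$. Each point of $\mathcal V^\circ$ is therefore visited at most once in an interval of length $T$. After a time translation, Lemma 3 with $R=T$ proves (i).

For (ii), suppose first that $t\mapsto e^{\mathrm i\nu t}$ is injective. Lemma 3 with $R\to\infty$ shows that the zeros of the third kind have density zero.

Otherwise, $\nu$ is proportional to an integer vector, and all $m$ frequencies alias at a common period. Under the first hypothesis of (ii), this forces $m\le3$. Then $d\le2$, and $\mathcal V$ has $O(1)$ points by Bézout's theorem. Under the second hypothesis, Lemma 4 applies. In both cases only $O(1)$ points of $\mathcal V^\circ$ are ever visited, so the density is $O(1/T)$. ∎

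### C. Bounds on the MATI

**Theorem 2.** For each $n$ there are $\gamma$ and $\kappa$ such that the following hold for every detectable plant (1) of order $n$, with any number of outputs.

(i) For every finite $T\in(0,h^\star]$,
$$\frac{T}{\gamma\log^\kappa(3+\omega T)}\le T^\star_{\rm av}\le T^\star\le h^\star.$$
In particular, (7) holds.

(ii) If no four distinct eigenvalues of $A_u$ alias at a common period, or if Conjecture ZP holds, then $h^\star/\gamma\le T^\star_{\rm av}$.

*Proof.* The inequality $T^\star_{\rm av}\le T^\star$ holds by definition. If $h^\star\le T_2$, the schedule $t_k=kh^\star$ is blind and belongs to $\mathcal T(h^\star,T_2,0)$. Hence $T^\star\le h^\star$.

Now suppose that $\mathcal T(T_1,T_2,B)$ is not admissible. By Proposition 1, it contains a blind schedule. Write the corresponding vector as $w=\sum_{j=1}^mw_j$, where $m\le n$ and the $w_j$ are eigenvectors for distinct eigenvalues $\sigma+\mathrm i\omega_j$. The function
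$$f(t)=e^{-\sigma t}Ce^{At}w=\sum_j(Cw_j)e^{\mathrm i\omega_jt}$$
vanishes on the schedule. Since $t_k\le kT_2+B$, its zeros have density at least $1/T_2$.

By the Hautus test, $f$ satisfies Assumption 1 for every $T<h^\star$. Take the largest constants of Theorem 1 over $m\le n$. Then
$$\frac1{T_2}\le\frac{\gamma\log^\kappa(3+\omega T)}{T}.$$
This proves (i) for $T<h^\star$, and the endpoint follows by continuity. Under the hypotheses of (ii), Theorem 1(ii) gives $1/T_2\le\gamma/T$, and we let $T\to h^\star$. ∎

**Remark 1.** Suppose that $A$ is diagonalizable with imaginary spectrum, and let $T<h^\star$. By Theorem 1(i), any set of more than $\gamma\log^\kappa(3+\omega T)$ distinct samples in a window of length $T$ determines the state. The corresponding count in [9] is linear in $\omega T$.

## III. Observer Design

### A. An observer for every admissible class

The observer (6) does not use $T_1$, $T_2$, $B$, or the constants of Theorem 2. Its gain is that of the classical information filter with forgetting; see [4] for a related sampled-data design. The state $\theta$ spreads a fraction $1-\beta$ of each correction over the subsequent flow.

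Let $\varepsilon=z-\hat z$, and allow noisy samples $y(t_k)=Cz(t_k)+\delta_k$.

**Theorem 3.** Suppose that (8) holds on $\mathcal T(T_1,T_2,B)$. For every $\lambda>0$ and $\beta\in[0,1]$, there are $M,\lambda'>0$ such that (6) satisfies
$$|(\varepsilon,\theta)(t)|\le Me^{-\lambda't}|(\varepsilon,\theta)(0)|+M\sup_k|\delta_k|\tag{12}$$
on every schedule of the class.

*Proof.* Put $\tilde z=z-\hat z-\theta=(\tilde z_u,\tilde z_s)$. During flows, $\dot{\tilde z}=A\tilde z$. The component $\tilde z_s$ does not jump, so it decays exponentially.

Let $V=\tilde z_u^{\mathsf T}S\tilde z_u$. During flows, $\dot V=-2\lambda V$. At $t_k$, with $w_k=C_s\tilde z_s+\delta_k$, we have $S^+\tilde z_u^+=S\tilde z_u-C_u^{\mathsf T}w_k$. The Cauchy–Schwarz inequality gives
$$V^+=(\tilde z_u^+)^{\mathsf T}S\tilde z_u-(C_u\tilde z_u^+)^{\mathsf T}w_k\le\sqrt{V^+}\sqrt{V+|w_k|^2},$$
so $V^+\le V+|w_k|^2$.

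With $\Phi(t)=e^{-(A_u+\lambda I)t}$, and with values taken after jumps,
$$S(t)=\Phi(t)^{\mathsf T}\Phi(t)+\sum_{k\ge1,\ t_k\le t}\Phi(t-t_k)^{\mathsf T}C_u^{\mathsf T}C_u\Phi(t-t_k).$$
If fewer than $N$ samples have arrived, then $t\le NT_2+B$ and the first term is uniformly positive definite. Otherwise, the last $N$ samples lie within $NT_2+B$ of $t$, and (8) applies to them. Thus $S(t)\succeq\alpha'I$ for a uniform $\alpha'>0$, and
$$\alpha'|\tilde z_u(t)|^2\le e^{-2\lambda t}|\tilde z_u(0)|^2+\sum_{k\ge1,\ t_k\le t}e^{-2\lambda(t-t_k)}|w_k|^2.$$
The samples are at least $T_1$ apart, so $\tilde z$ satisfies a bound of the form (12).

The gain $K$ is bounded. Hence $\theta$ is the state of a stable filter driven by the separated impulses $(1-\beta)K(C\tilde z+\delta_k)$, and it satisfies such a bound too. So does $\varepsilon=\tilde z+\theta$. ∎

By Proposition 1, the observer (6) converges exponentially on every admissible class. Taking $\beta=0$ shows that forbidding jumps in the estimate costs nothing in MATI.

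### B. Constant gains

The next result concerns the architecture (4) itself. Its proof uses the low-gain Lyapunov equation of [20].

**Theorem 4.** Suppose that $A$ has no eigenvalue with positive real part and that $\mathcal T(T_1,T_2,B)$ is admissible. Then the noise-free error $(\varepsilon,\theta)$ of (4) can be made globally exponentially stable, uniformly over the class, in each of two ways:

(i) with $L=0$, $H=0$, and $F$ of arbitrarily small norm;

(ii) with $F=0$.

*Proof.* Set the rows of $F$ and $L$ that correspond to $A_s$ to zero. The stable part of the error is then an exponentially decaying input to the rest. We may therefore assume that $A=A_u$ and that $(A,C)$ is observable.

For $a>0$, let
$$S_a=\int_0^\infty e^{-as}e^{-A^{\mathsf T}s}C^{\mathsf T}Ce^{-As}\,ds\succ0.$$
It satisfies $A^{\mathsf T}S_a+S_aA+aS_a=C^{\mathsf T}C$. A nonzero exponential polynomial with imaginary exponents is not square integrable. Hence $v^{\mathsf T}S_av$ increases to infinity as $a\downarrow0$, for each $v\ne0$. By compactness of the unit sphere, $S_a^{-1}\to0$.

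(i) Take $F=\mu S_a^{-1}C^{\mathsf T}$ with $\mu>0$, and $V=\varepsilon^{\mathsf T}S_a\varepsilon$. During flows, $\dot V\le|C\varepsilon|^2$. If $\|CF\|\le1$, then $V^+\le V-\mu|C\varepsilon|^2$ at jumps.

Consider the interval from just before $t_{k+1}$ to just before $t_{k+N+1}$, with initial error $v$. By (8) and continuity in $F$, there are $\rho,b>0$ such that, whenever $\|F\|\le\rho$,
$$\int|C\varepsilon|^2dt\le b|v|^2,\qquad\sum_{l=1}^N|C\varepsilon(t_{k+l}^-)|^2\ge\frac\alpha2|v|^2,$$
uniformly over the class. Fix $\mu=2(b+1)/\alpha$. For all sufficiently small $a$, we have $\|F\|\le\rho$ and $\|CF\|\le1$. Then $V$ decreases by at least $|v|^2$ over each such interval. These intervals have bounded length, which proves (i).

(ii) Let $F_0$ be a gain from (i). Take $F=0$, $L=F_0/\eta$ and $H=-I/\eta$, with $\eta>0$. Over a gap of length $h$, the error is multiplied by
$$e^{Ah}-\int_0^he^{A(h-s)}\eta^{-1}e^{-s/\eta}\,ds\;F_0C.$$
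As $\eta\downarrow0$, this tends to $e^{Ah}(I-F_0C)$ uniformly for $h\in[T_1,T_2+B]$. The strict decrease of $V$ over $N$ gaps therefore persists for small $\eta$.

In both cases, $\theta$ is reset at each sample to a fixed linear function of $\varepsilon$, so it decays exponentially as well. ∎

## IV. Examples

*One output.* The plant used in [1] has eigenvalues $0.1\pm\mathrm i$, so $T^\star=T^\star_{\rm av}=h^\star=\pi$ by (5). It is treated there with $T_2=1.1$. The observer (6) converges for every $T_2<\pi$ and every $B$.

*Two outputs.* Fix an odd integer $J\ge3$, and let $b\ge2$ be an integer. Consider the oscillators
$$\ddot q_j=-(bj+j^3)^2q_j,\quad j=1,3,\dots,J,\qquad y=\Big(\sum_jq_j,\ \sum_j\dot q_j\Big).$$
The frequencies are $\omega_j=bj+j^3$ for odd $j$ with $|j|\le J$, and the output directions are $(1,\mathrm i\omega_j)$. Any two directions are independent. Detectability is therefore lost exactly when three frequencies alias.

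If $\omega_j,\omega_k,\omega_l$ alias at $h$, eliminating $bh$ gives
$$(k-j)(l-j)(k-l)(j+k+l)\,h\in2\pi\mathbb Z.$$
The integer factor is nonzero, since a sum of three odd numbers is odd. Its modulus is at most $24J^4$. Thus $\pi/(12J^4)\le h^\star\le2\pi$ for every $b$.

As $b\to\infty$, the lower bound in (5) decays like $1/b$. Theorem 2 guarantees a MATI of order at least $1/\log^\kappa b$, and Theorem 4 realizes it with constant gains.

*Dependence on the order.* Periodic schedules need not be the worst ones, and $\gamma,\kappa$ cannot both be independent of $n$.

**Proposition 2.** For every integer $q\ge1$ and every $\eta>0$, there is an observable plant of order $2q+1$ with $\omega=q$, $h^\star=2\pi$ and $T^\star\le2\pi/q+\eta$.

*Proof.* Let $A$ be real with eigenvalues $\mathrm ij$, $j=-q,\dots,q$. Let $v$ be a real vector with all modal components nonzero. Choose $s_k$ close to $2\pi k/q$, $k=1,\dots,q$, so that every $q\times q$ minor of $[e^{\mathrm ijs_k}]_{j,k}$ is nonzero. This is possible because each minor is a nonzero analytic function of the $s_k$.

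Choose $C$ with kernel spanned by the vectors $e^{As_k}v$. By the condition on the minors, every nonzero complex vector in this kernel has fewer than $q$ vanishing modal components.

For $0<h<2\pi$, consecutive frequencies do not alias. Every eigenvector of $e^{Ah}$ therefore has at least $q$ vanishing modal components, and lies outside $\ker C$. So the plant is observable at all these periods. Since $e^{2\pi A}=I$, we obtain $h^\star=2\pi$.

The schedule formed by the instants $s_k+2\pi l$, $l\ge0$, is blind. Its gaps are as close to $2\pi/q$ as we wish. ∎

## V. Conclusion

For detectable linear plants of a given order, the periodic rank test determines the MATI and its average version up to a polylogarithmic factor. One observer with two injections converges on every admissible class, with or without jumps in the estimate. Constant gains suffice when the plant has no exponentially growing mode.

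The constants $\gamma$ and $\kappa$ have not been computed, so (7) is a scaling law and does not certify a numerical value of $T_2$. For general plants, the logarithm has been removed only under Conjecture ZP. Finally, the noise gain in (12) is finite for each plant and each admissible class, but it has not been compared with the gain achievable under periodic sampling.
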